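# A simpler proof of the efficient approximation theorem for survivable network design

Claude

*Autonomous unpublished manuscript*

## Abstract

The survivable network design problem (SNDP) asks for a cheapest subgraph meeting prescribed edge-connectivity requirements. Consider a feasible instance on a simple graph with $n$ vertices and largest requirement $k$. Gabow, Goemans and Williamson (Mathematical Programming 82 (1998) 13–40) showed that a solution within a factor $\max(2,2k-1)$ of optimal can be found in time $O(k^2n^2+kn^2\sqrt{\log\log n})$. They also treated arbitrary proper functions.

We give a short proof of their theorem, including its running times for SNDP and for proper functions. The simplification is in the clean-up step, which now removes an edge exactly when a counting inequality needed in the analysis fails. One count and one uncrossing argument show that the removal is safe. No laminar family of witness sets, classification of edges or feasibility test is needed. With known ingredients, the proof yields the factor $2(1+\frac12+\dots+\frac1k)$ in time $O(k^2n^2)$ for SNDP.

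## 1. Introduction

An instance of the *survivable network design problem* (SNDP) consists of an undirected graph $G=(V,E)$, edge costs $c_e\ge 0$, and an integer requirement $r_{ab}\ge0$ for each pair of vertices. The goal is a cheapest subgraph containing $r_{ab}$ edge-disjoint paths between $a$ and $b$, for all pairs.

More generally, a function $f:2^V\to\mathbb N$ with $f(\emptyset)=0$ is *proper* if it satisfies

- **symmetry:** $f(S)=f(V-S)$ for every $S$;
- **maximality:** $f(A\cup B)\le\max\{f(A),f(B)\}$ for disjoint $A,B$.

An edge *crosses* $S$ if exactly one of its ends is in $S$, and lies *inside* $S$ if both are. Let $\delta(S)$ be the set of edges crossing $S$, and write $d_F(S)=|\delta(S)\cap F|$. We study the integer program

$$
\text{(IP)}\qquad \min\ \sum_{e\in E}c_ex_e\quad\text{s.t.}\quad x(\delta(S))\ge f(S)\ \ (S\subseteq V),\qquad x\in\{0,1\}^E .
$$

By Menger's theorem, SNDP is the case $f(S)=\max\{r_{ab}:a\in S,\ b\notin S\}$. Let $Z_{LP}$ be the optimum of the relaxation with $0\le x_e\le1$.

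Put $n=|V|$, $m=|E|$ and $k=\max_S f(S)=\max_v f(\{v\})$, and assume $k\ge1$. Put $m'=\min(kn,m)$ and $\mathcal H(k)=1+\frac12+\dots+\frac1k$. Arithmetic operations on costs take unit time.

**Theorem 1.1.** *Let $G$ be simple, $f$ proper and* (IP) *feasible. A solution of cost at most $2\mathcal H(k)\,Z_{LP}$ can be found*

1. *in time $O(knm')$, which is $O(k^2n^2)$, for SNDP;*
2. *in time $O(kn^2m'+kn^2\tau)$ for any proper $f$ given by an oracle that takes time $\tau$.*

This contains the main result of Gabow, Goemans and Williamson [3]. Their time bound for proper functions is the same, and their bound for SNDP has the additional term $kn\sqrt{m\log\log n}$. If $f$ takes the values $0=\rho_0<\rho_1<\dots<\rho_l=k$, their guarantee is $2\sum_i\mathcal H(\rho_i-\rho_{i-1})$, less one unit when $\rho_1=1$ and $l\ge2$. Now

$$
2\mathcal H(k)=2\sum_{i=1}^{l}\ \sum_{j=1}^{\rho_i-\rho_{i-1}}\frac1{\rho_{i-1}+j}\ \le\ 2\sum_{i=1}^l\mathcal H(\rho_i-\rho_{i-1}).
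$$

When $l\ge2$, the term with $i=2$, $j=1$ is at most $\frac12$ on the left and equals $1$ on the right. This gives the extra unit.

Table 1 lists the known routes to such a guarantee.

**Table 1.** Approximation algorithms for SNDP ($k\ge2$)

| Reference | Guarantee | Time | Basis of the analysis |
|---|---|---|---|
| Williamson et al. [12] | $2k-1$ | $O(k^3n^4)$ | laminar family of witness sets |
| Gabow et al. [3] | $2k-1$ | $O(k^2n^2+kn^2\sqrt{\log\log n})$ | "special" edges |
| Goemans et al. [6] | $2\mathcal H(k)$ | as in [3] | either of the above as a subroutine |
| Jain [9]; see also [1] | $2$ | polynomial, solves LPs | structure of extreme points |
| This paper | $2\mathcal H(k)$ | $O(k^2n^2)$ | one count (Lemma 3.1) |

Jain's method gives a better factor but not these running times. The other algorithms are primal–dual and work in phases. Each phase buys edges and then discards some of them in a clean-up step. The difficulty is to bound the average degree of certain *active sets* in what remains.

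Williamson et al. [12] test every edge for redundancy. They choose a witness cut for each surviving edge, uncross the witnesses into a laminar family, and count degrees in the resulting tree. Recent treatments such as Nutov's [10] also use such a family. The tests are expensive, so Gabow et al. [3] instead characterize a class of special edges. They show that certain special edges can be removed, deduce a local degree inequality by a case analysis, and give a separate algorithm to locate these edges.

We use the local inequality itself as the clean-up rule. It can fail by at most one unit, and when it fails, the equality case of the count shows that a specified edge is redundant. The degree bound then holds by construction, and implementing the clean-up step amounts to adding up degrees.

The contribution is this rule and its analysis, and we claim no new bounds. The other ingredients have the following sources.

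- The local inequality and its summation over the tree of active sets are from [3]. The end of our proof of Theorem 3.2 adapts the feasibility argument given there. Garg and Kumar [5] also use this tree, labeled by iterations, to analyze the algorithm of [12].
- The growth of the dual solution is from [7,12], and the order of the phases is from [6].
- Active sets are found essentially as in [3], using [8,11].
- Edges are selected with Eppstein's quadtree [2] in place of the priority queue system of [3]. Quadratic time for this kind of selection was already obtained by Gabow and Pettie [4].

All these ingredients are proved below. We assume only textbook graph algorithms and the Gomory–Hu theorem.

Section 2 describes the algorithm. Sections 3 and 4 establish feasibility and the cost bound, and Section 5 establishes the running times.

## 2. The main algorithm

Let $J$ be the set of edges kept from earlier phases; initially $J=\emptyset$. The *deficiency* of $S$ is $f(S)-d_J(S)$. The phases are numbered $p=k,k-1,\dots,1$, and at the start of phase $p$ every deficiency is at most $p$. Let

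$$\mathcal U=\{S\subseteq V: f(S)-d_J(S)=p\}.$$

The phase finds a set $F'\subseteq E-J$ that *covers* $\mathcal U$, meaning that every member of $\mathcal U$ is crossed by an edge of $F'$. It then adds $F'$ to $J$. All deficiencies are now at most $p-1$, so $J$ is feasible after phase 1. From here on we consider a fixed phase.

**Lemma 2.1.** *The family $\mathcal U$ is closed under complementation and contains neither $\emptyset$ nor $V$. If $A,B\in\mathcal U$, then $A\cap B,\,A\cup B\in\mathcal U$ or $A-B,\,B-A\in\mathcal U$.*

**Proof.** The first assertion is immediate. Given it, the second is unaffected by complementing $A$ or $B$. So we may assume that $A\cap B$ has the least $f$-value among $A\cap B$, $A-B$, $B-A$ and $V-(A\cup B)$. Maximality then gives $f(A)\le f(A-B)$ and $f(B)\le f(B-A)$. Also

$$d_J(A-B)+d_J(B-A)\le d_J(A)+d_J(B).$$

Hence the deficiencies of $A-B$ and $B-A$ sum to at least $2p$, and both equal $p$. ∎

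The phase begins with a *growth step*. It builds an edge set $F$ and numbers $y_S\ge0$ for $S\in\mathcal U$, starting from $F=\emptyset$ and $y=0$. A set is *violated* if it belongs to $\mathcal U$ and no edge of $F$ crosses it. It is *active* if it is an inclusion-minimal violated set. We maintain

$$\sum_{S:\,e\in\delta(S)}y_S\le c_e\qquad(e\in E-J),\tag{1}$$

and call $e$ *tight* when equality holds.

> **Growth step.** For $i=1,2,\dots$, as long as an active set exists, perform iteration $i$: raise $y_C$ by a common amount $\varepsilon_i\ge0$ for all active sets $C$, until some edge $e_i\in E-J$ crossing an active set is tight. Then add $e_i$ to $F$.

Such an edge exists because (IP) is feasible. Each $e_i$ crosses a set that no earlier edge crosses, so $F$ is a forest and there are fewer than $n$ iterations. At the end, $F$ covers $\mathcal U$. The words "violated in iteration $i$" and "active in iteration $i$" refer to the time before $e_i$ is added.

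Say that $W$ *splits* $C$ if both $C\cap W$ and $C-W$ are nonempty.

**Lemma 2.2.** *If $C$ is active and $W\in\mathcal U$ splits $C$, then some edge already in $F$ lies inside $C$ and crosses $W$.*

**Proof.** By Lemma 2.1, one of $C\cap W$ and $C-W$ is in $\mathcal U$. It is a proper subset of $C$, so it is not violated, and an edge of $F$ crosses it. This edge has an end in $C$ and does not cross $C$. So it lies inside $C$ and crosses $W$. ∎

**Corollary 2.3.** *At any time, a violated set contains every active set that it meets.*

Let $\mathcal L$ be the family of all sets that are active at some time in the phase. An active set was violated at all earlier times. By the corollary, any two members of $\mathcal L$ are therefore nested or disjoint. Thus $\mathcal L\cup\{V\}$ forms a tree under inclusion, with root $V$ and fewer than $2n$ nodes.

For $C\in\mathcal L$, let the *label* $\ell(C)$ be the index of the first edge that crosses $C$, and put $e(C)=e_{\ell(C)}$. Then $C$ is violated in iteration $i$ exactly when $i\le\ell(C)$. An active set stays active until it is crossed, so $C$ is active in iteration $\ell(C)$. No proper subset of $C$ is violated in that iteration. With $\ell(V)=\infty$, it follows that *labels increase strictly toward the root*.

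**Lemma 2.4.** *Every edge of $F$ is $e(C)$ for some $C\in\mathcal L$. For every $C\in\mathcal L$, the smallest node containing both ends of $e(C)$ is the parent of $C$.*

**Proof.** The edge $e_i$ crosses a set active in iteration $i$, and that set has label $i$. The parent of $C$ contains an end of $e(C)$. Its label exceeds $\ell(C)$, so it is not crossed by $e(C)$ and contains both ends. None of its children contains both, since they are disjoint and $e(C)$ crosses one of them. ∎

For a node $Z$ and an index $i\ge1$, let $\mathcal A_i(Z)$ be the family of children of $Z$ with label at least $i$. The clean-up step shrinks a set $F'\subseteq F$, and we write $d$ for $d_{F'}$. Its aim is the *local inequality*

$$\sum_{C\in\mathcal A_i(Z)}\bigl(d(C)-2\bigr)\ \le\ d(Z)-2,\tag{2}$$

which is required only when $\mathcal A_i(Z)\ne\emptyset$.

> **Clean-up step.** Set $F'=F$. Visit each node $Z$ once, parents before children. If (2) fails at $Z$ for some $i$, take the largest such $i$ and remove $e_i$ from $F'$.

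**Lemma 2.5.** *If $e_i$ is removed at $Z$, then $i$ is the least label in $\mathcal A_i(Z)$, and $Z$ is the smallest node containing both ends of $e_i$. When any node $Z$ is reached, all edges of $F$ inside $Z$ are still in $F'$, and from then on no edge crossing $Z$ is removed.*

**Proof.** If no child of $Z$ had label $i$, then $\mathcal A_{i+1}(Z)=\mathcal A_i(Z)$ and (2) would fail for $i+1$. Lemma 2.4 now gives the first assertion. The second follows because no proper subset of $Z$ is visited before $Z$, and no proper superset after it. ∎

## 3. Correctness

We first determine how the local inequality can fail.

**Lemma 3.1.** *Let $F'\subseteq F$, let $\mathcal A=\mathcal A_i(Z)$ be nonempty, and let $A$ be the union of its members. The left side of* (2) *is at most $d(Z)-1$. If* (2) *fails, then*

*(a) every edge of $F'$ that crosses $Z$ has an end in $A$;*

*(b) the members of $\mathcal A$ have distinct labels, and for each member $C$ except the one of least label, $e(C)$ joins $C$ to a member of smaller label.*

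**Proof.** Each edge of $F'$ contributes to $\sum_{C\in\mathcal A}d(C)$ the number of members it crosses, which is at most 2. The edges crossing $Z$ contribute at most $d(Z)$ in total, with equality only if (a) holds.

Any other contributing edge $e_j$ crosses a member of $\mathcal A$, so $j\ge i$. It lies inside $Z$ and inside no child of $Z$. By Lemma 2.4 it is $e(C)$ for a child $C$ of $Z$, and $C\in\mathcal A$ because $\ell(C)=j$.

If two members of $\mathcal A$ share a label, there are at most $|\mathcal A|-1$ such edges, and they contribute at most $2|\mathcal A|-2$. Otherwise $e(C)$ can cross, besides $C$, only a member of smaller label. These edges then contribute at most $2|\mathcal A|-1$, with equality only if (b) holds.

Hence $\sum_{C\in\mathcal A}d(C)\le d(Z)+2|\mathcal A|-1$. Failure of (2) forces equality, and with it (a) and (b). ∎

**Theorem 3.2.** *The set $F'$ covers $\mathcal U$ throughout the clean-up step.*

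**Proof.** Suppose that $F'$ covers $\mathcal U$ when $Z$ is reached, that $e_i$ is to be removed at $Z$, and that no edge of $F'-e_i$ crosses some $W\in\mathcal U$. Let $A$ be the union of $\mathcal A_i(Z)$. By Lemma 2.5,

$$\text{no edge of } F \text{ inside } Z,\text{ other than } e_i,\text{ crosses } W.\tag{3}$$

Since $e_i$ lies inside no child of $Z$, Lemma 2.2 and (3) show that $W$ splits no child of $Z$. The edges in Lemma 3.1(b) connect the members of $\mathcal A_i(Z)$ and differ from $e_i$, so by (3) the set $W$ does not split $A$ either. Complementing $W$ if necessary, assume $A\subseteq W$. By Lemma 2.1, one of $Z\cup W$ and $Z-W$ is in $\mathcal U$.

Suppose $Z\cup W\in\mathcal U$. Then an edge of $F'$ crosses $Z\cup W$. It is not $e_i$, which lies inside $Z$, so it does not cross $W$. Hence both its ends are outside $W$. It therefore crosses $Z$ and has no end in $A$, contrary to Lemma 3.1(a).

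Suppose $Z-W\in\mathcal U$. An edge crossing $Z-W$ either crosses $Z$, or lies inside $Z$ and crosses $W$. None of $e_1,\dots,e_{i-1}$ does either, by $\ell(Z)>i$ and (3). So $Z-W$ is violated in iteration $i$ and contains a set $C$ active in that iteration. As $C$ misses $A$, it is a proper subset of $Z$ and lies in a child of $Z$. That child has label at least $\ell(C)\ge i$. Thus $C\subseteq A$, a contradiction. ∎

## 4. Proof of the performance guarantee

Let $F'$ be the output of the clean-up step, and let $\mathcal C_i$ be the family of sets active in iteration $i$. We first show that the guarantee follows from the inequality

$$\sum_{C\in\mathcal C_i}d(C)\le 2|\mathcal C_i|-2.\tag{4}$$

All edges of $F'$ are tight, so (4) gives

$$
c(F')=\sum_S y_S\,d(S)=\sum_i\varepsilon_i\sum_{C\in\mathcal C_i}d(C)\le2\sum_i\varepsilon_i|\mathcal C_i|=2\sum_S y_S .
$$

Let $x$ be an optimal solution of the relaxation. Since $x\le1$, every $S\in\mathcal U$ has $x(\delta(S)-J)\ge f(S)-d_J(S)=p$. By (1),

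$$
p\sum_Sy_S\le\sum_{e\in E-J}x_e\sum_{S:\,e\in\delta(S)}y_S\le Z_{LP}.
$$

So phase $p$ costs at most $(2/p)Z_{LP}$, and all phases together cost at most $2\mathcal H(k)Z_{LP}$.

**Theorem 4.1.** *Inequality* (4) *holds for every iteration $i$.*

**Proof.** We first check that (2) holds at $Z$ for all indices once $Z$ has been visited. By Lemma 2.5, its right side does not change during or after the visit, and its left side never increases. If nothing is removed at $Z$, we are done. If $e_j$ is removed, (2) already holds for indices above $j$. For indices at most $j$, the left side was at most $d(Z)-1$ by Lemma 3.1, and it drops because $e_j$ crosses a child of label $j$.

Now fix $i$. The nodes of label at least $i$ form a subtree containing the root. Apart from the root, they are the members of $\mathcal L$ violated in iteration $i$. Every violated set contains an active one, so the leaves of this subtree are exactly the members of $\mathcal C_i$. The children of an internal node $Z$ in the subtree form $\mathcal A_i(Z)$.

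Sum (2) over the internal nodes. The terms of internal nodes other than $V$ cancel, leaving

$$\sum_{C\in\mathcal C_i}(d(C)-2)\le d(V)-2=-2.\qquad∎$$

## 5. Implementation

In a feasible instance an isolated vertex $v$ has $f(\{v\})=0$. By symmetry and maximality, adding $v$ to a set does not change its $f$-value. We discard such vertices, so that $n\le2m'$. Each phase buys fewer than $n$ edges, so $|J\cup F|\le m'$ at all times.

We show that the active sets of a phase can be maintained in time $O(n^2m'+n^2\tau)$ in general and $O(nm')$ for SNDP. Everything else takes time $O(n^2)$ per phase. Multiplying by $k$ then completes the proof of Theorem 1.1.

### 5.1. Active sets

It suffices to maintain a list of $O(n)$ violated sets, called *candidates*, that includes all active sets. Each is stored as a characteristic vector together with its size. To find the initial active sets, scan the candidates by increasing size and accept each one that is disjoint from those already accepted.

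When $e_i$ is added, the active sets that it does not cross survive. A new active set was violated but not minimal before. So it contains an old active set crossed by $e_i$, and hence it contains both ends of $e_i$.

Fix an end $u$ of $e_i$ in a crossed active set. Let $X$ be a smallest candidate containing $u$, if there is one. If a new active set exists, it equals $X$ by Corollary 2.3, and it is disjoint from the survivors. If none exists, every candidate contains a survivor. So we accept $X$ exactly when it is disjoint from the survivors. This bookkeeping takes time $O(n^2)$ per phase.

Candidates come from flows. Take an integral $a$–$b$ flow of value $\varphi$ in $(V,J)$ with unit capacities. Let $R_{ab}$ be its residual digraph together with both orientations of each edge of $F$. Call a set *closed* if no arc leaves it. For $a\in S$ and $b\notin S$, the residual capacity of the flow out of $S$ is $d_J(S)-\varphi$. Hence for such $S$,

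$$S\text{ is closed in }R_{ab}\iff d_J(S)=\varphi\ \text{ and }\ d_F(S)=0.\tag{5}$$

For a general proper function we use the theorem of Gomory and Hu [8]. It states that there is a tree $T$ on $V$ such that, for each edge $ab$ of $T$, the two components of $T-ab$ form a minimum $a$–$b$ cut of $(V,J)$. The tree is found by $n-1$ maximum flow computations, each between two uncontracted vertices in a contraction of $(V,J)$.

At the start of the phase we compute $T$, and a maximum $a$–$b$ flow for each of the $2(n-1)$ ordered pairs $(a,b)$ with $ab\in T$. Since $G$ is simple, all these flows have value less than $n$. Augmenting paths therefore take total time $O(n^2m')$.

**Lemma 5.1.** *Every $S\in\mathcal U$ is a minimum $a$–$b$ cut of $(V,J)$ for some $ab\in T$ with $a\in S$ and $b\notin S$.*

**Proof.** Suppose not. For each edge $ab$ of $T$ that crosses $S$, both components $X$ of $T-ab$ then satisfy

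$$f(X)\le d_J(X)+p<d_J(S)+p=f(S).$$

The sets with $f$-value below $f(S)$ are closed under complementation and disjoint union. Each component of $T[S]$ is the complement of a disjoint union of such sets $X$, and $S$ is the disjoint union of these components. This gives $f(S)<f(S)$, a contradiction. ∎

Fix one of the pairs $(a,b)$, with maximum flow value $\varphi$. Add to $R_{ab}$ the arcs $v\to a$ and $b\to v$ for all $v$. By (5), the closed sets other than $\emptyset$ and $V$ are now exactly the minimum $a$–$b$ cuts that contain $a$ and are crossed by no edge of $F$.

Call a set *heavy* if its $f$-value is at least $\varphi+p$. A closed set is violated if and only if it is heavy. If $R_{ab}$ has a heavy strong component, choose one, $K$, from which no other heavy component is reachable. Let $X_{ab}$ be the set of vertices reachable from $K$.

**Lemma 5.2.** *Whenever $X_{ab}$ is defined, it is violated. If an active set $C$ is closed in $R_{ab}$, then $X_{ab}$ is defined and equals $C$.*

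**Proof.** Write $X=X_{ab}$. The set $X-K$ is a disjoint union of components that are not heavy, so it is not heavy. Since

$$f(K)=f(V-K)\le\max\{f(V-X),\,f(X-K)\},$$

the set $V-X$ is heavy, and so is $X$. As $X$ is closed, it is violated.

An active closed set $C$ is heavy and is a union of components. So it contains a heavy component, and $X$ is defined. Both $C$ and $X$ contain $a$, so $C\subseteq X$ by Corollary 2.3. The only heavy component in $X$ is $K$. Hence $K\subseteq C$, and $X\subseteq C$ because $C$ is closed. ∎

By the two lemmas, the sets $X_{ab}$ serve as candidates. In each iteration we recompute the strong components and $X_{ab}$, in time $O(m')$ per pair. Adding an edge in both directions creates at most one new component, namely the one containing its ends. So each pair needs at most $n$ oracle calls initially and one per iteration. The total is $O(n^2m'+n^2\tau)$ per phase.

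### 5.2. Active sets for SNDP

For SNDP let $T$ instead be a maximum spanning tree of the complete graph with weights $r_{ab}$, computed once in time $O(n^2)$. It contains a pair of largest weight across every cut. So for $\emptyset\ne S\ne V$, the value $f(S)$ is the largest $r_{ab}$ over the edges $ab$ of $T$ that cross $S$.

In phase $p$, consider the ordered pairs $(a,b)$ with $ab\in T$ and $r_{ab}\ge p$. Every $a$–$b$ cut $S$ has $d_J(S)\ge f(S)-p\ge r_{ab}-p$. So $(V,J)$ carries an $a$–$b$ flow of value $\varphi=r_{ab}-p$. If $r_{ab}=p$ we take the zero flow. Otherwise we augment the flow of the previous phase once.

Form $R_{ab}$ from this flow, without the extra arcs. Let $X_{ab}$ be the set reachable from $a$, and make it a candidate as long as it misses $b$. By (5), no edge of $F$ crosses it and its deficiency is at least $r_{ab}-\varphi=p$. So it is violated.

Conversely, let $C$ be active. Choose $ab\in T$ with $a\in C$, $b\notin C$ and $r_{ab}=f(C)$. Then $d_J(C)=r_{ab}-p$, so $C$ is closed in $R_{ab}$ and contains $X_{ab}$. Thus $X_{ab}$ misses $b$ and is violated, and $C=X_{ab}$ by minimality.

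During a phase $R_{ab}$ only gains arcs. One graph search, resumed whenever a new arc leaves the reached set, maintains $X_{ab}$. This takes time $O(m')$ per pair and $O(nm')$ per phase.

### 5.3. Edge selection step

The *clusters* are the maximal sets that have been active so far, together with the singletons of the remaining vertices. Every currently active set is a cluster. By Corollary 2.3, a new active set is a union of old clusters.

Maintain $\pi(v)=\sum_{S\ni v}y_S$ for all $v$, in time $O(n)$ per iteration. An edge $uv\in E-J$ between different clusters has slack $c_{uv}-\pi(u)-\pi(v)$ in (1). Measure time by the sum of the increments $\varepsilon_i$. All edges between two given clusters lose slack at the same rate, which is the number of active clusters among the two.

Keep an $n\times n$ matrix indexed by clusters. Each entry holds an edge of least slack between its two clusters. Its key is the time at which that edge becomes tight at the current rate. The key is $\infty$ if there is no such edge, the rate is zero, or the entry is unused. An entry of least key gives the next edge $e_i$.

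An entry changes only when one of its clusters is merged, becomes active, or ceases to be active. Counting merges two clusters at a time, there are $O(n)$ such events. Each rewrites at most two rows and two columns in time $O(n)$. A merge keeps the better of two edges in each position.

To maintain the least key we use the quadtree of [2]. Pad the matrix so that its order is a power of two. For each $j$, store the minimum of every aligned $2^j\times2^j$ block, computed from its four sub-blocks. Rewriting a row or column affects $\sum_jO(n/2^j)=O(n)$ blocks. So edge selection takes time $O(n^2)$ per phase.

### 5.4. Clean-up step

The growth step records the nodes of the tree, with their parents and labels. On visiting $Z$, compute $d(Z)$ and $d(C)$ for each child $C$, each by a scan of the fewer than $n$ edges of $F'$. Then test (2) for decreasing $i$ with a running sum, in time $O(n)$. Each node has its degree computed at most twice, so the step takes time $O(n^2)$. This completes the proof of Theorem 1.1. ∎

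## 6. Concluding remarks

The family $\mathcal A_i(Z)$ may contain sets that are not yet active in iteration $i$. For example, take the path $s,v,a,b,t$ with edge costs $2,2,2,100$ and unit requirements for $\{s,t\}$ and $\{a,b\}$. The node $\{s,v,a,b\}$ has children $\{a\}$, $\{b\}$ and $\{s,v\}$. The last becomes active only after the first two have been crossed. Observation 2.5 of [3] overlooks this possibility. Visiting parents before children handles it, because the edges inside each child are still present when Lemma 2.2 is applied.

Theorems 3.2 and 4.1 use only the properties of $\mathcal U$ stated in Lemma 2.1. They therefore also prove the factor 2 of [12] for covering any family with those properties, provided a cover exists and the active sets can be computed.

## References

[1] C. Chekuri, T. Rukkanchanunt, A note on the survivable network design problem, arXiv:1608.02515, 2016.

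[2] D. Eppstein, Fast hierarchical clustering and other applications of dynamic closest pairs, Proc. 9th ACM–SIAM Symposium on Discrete Algorithms, 1998, 619–628; full version arXiv:cs/9912014.

[3] H.N. Gabow, M.X. Goemans, D.P. Williamson, An efficient approximation algorithm for the survivable network design problem, Mathematical Programming 82 (1998) 13–40.

[4] H.N. Gabow, S. Pettie, The dynamic vertex minimum problem and its application to clustering-type approximation algorithms, Proc. 8th Scandinavian Workshop on Algorithm Theory, 2002.

[5] N. Garg, N. Kumar, Dual half-integrality for uncrossable cut cover and its application to maximum half-integral flow, arXiv:2007.14156, 2020.

[6] M.X. Goemans, A.V. Goldberg, S. Plotkin, D.B. Shmoys, É. Tardos, D.P. Williamson, Improved approximation algorithms for network design problems, Proc. 5th ACM–SIAM Symposium on Discrete Algorithms, 1994, 223–232.

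[7] M.X. Goemans, D.P. Williamson, A general approximation technique for constrained forest problems, SIAM Journal on Computing 24 (1995) 296–317.

[8] R.E. Gomory, T.C. Hu, Multi-terminal network flows, Journal of the Society for Industrial and Applied Mathematics 9 (1961) 551–570.

[9] K. Jain, A factor 2 approximation algorithm for the generalized Steiner network problem, Combinatorica 21 (2001) 39–60.

[10] Z. Nutov, Extending the primal-dual 2-approximation algorithm beyond uncrossable set families, arXiv:2307.08270, 2023.

[11] J.-C. Picard, M. Queyranne, On the structure of all minimum cuts in a network and applications, Mathematical Programming Study 13 (1980) 8–16.

[12] D.P. Williamson, M.X. Goemans, M. Mihail, V.V. Vazirani, A primal-dual approximation algorithm for generalized Steiner network problems, Combinatorica 15 (1995) 435–454.
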